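# THE EXACT RATE OF THE SPARSITY-SMOOTHNESS PENALTY

Claude

*Autonomous unpublished manuscript*

Meier, van de Geer and Bühlmann fit high-dimensional additive models with the penalty $\lambda_1\sqrt{\|f_j\|_n^2+\lambda_2I^2(f_j)}$. Their theory uses a third term, which is presented as a technical device and omitted in practice. We show that omitting it costs a power of the sample size. With $s\ge2$ active components, $s$ not growing too fast, and polynomially many independent uniform covariates, $p\ge n$, the worst-case squared error under the best tuning has exact order $sn^{-14/19}$. The minimax rate is $sn^{-4/5}$. The lower bound holds even if the tuning parameters are chosen with knowledge of the data and the regression function. More generally, we find the exact rate for every penalty that is an absolute norm of the pair $(\|f_j\|_n,I(f_j))$. Such a penalty is rate optimal precisely when the norm has a corner at the linear functions.

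## 1. Introduction

In a sparse additive model, $s$ out of $p$ covariates act on the response through smooth univariate functions. If these have square integrable second derivatives, the minimax rate is $s\{n^{-4/5}+\log(p/s)/n\}$ [12], and several convex estimators attain it when $\log(p/s)\asymp\log p$ [9, 12, 13, 15]. An early and widely used proposal is the sparsity-smoothness penalty of Meier, van de Geer and Bühlmann [10],

$$J(f_j)=\lambda_1\sqrt{\|f_j\|_n^2+\lambda_2I^2(f_j)},\qquad I^2(f_j)=\int (f_j'')^2. \tag{1}$$

It reduces the fitting problem to a group lasso. The oracle inequality in [10], however, is proved for $J(f_j)+\lambda_3I^2(f_j)$. The authors regard the extra term as a technicality. They note that it can be dropped if $I(\hat f_j)$ stays bounded, and they report slightly better simulation results without it. This view is plausible, because (1) lies within a factor $\sqrt2$ of $\lambda_1\|f_j\|_n+\lambda_1\sqrt{\lambda_2}\,I(f_j)$, a penalty that is rate optimal with no third term.

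We ask what rate the penalty (1) itself can achieve. The answer is $n^{-14/19}$ per active component, for the following reason. Under (1), each component is smoothed with a parameter inversely proportional to its own size. Large components are therefore undersmoothed or small ones are oversmoothed, and no choice of $(\lambda_1,\lambda_2)$ avoids both while controlling the inactive covariates.

Section 2 gives an oracle inequality with no assumption on $I(\hat f_j)$, followed by the exact rate. Section 3 contains examples, and Section 4 treats other norms and B-splines. Section 5 presents the main steps of the argument. The longer proofs are in the appendices.

## 2. Penalized least squares with two tuning parameters

We observe
$$Y_i=f^0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in[0,1]^p$ and the errors are i.i.d. $N(0,1)$. Throughout, $p\ge n\ge3$ and $L=\log p$. We speak of the *uniform design* when the $x_i$ are i.i.d. uniform on $[0,1]^p$ and independent of the errors.

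Let $W$ be the Sobolev space of functions on $[0,1]$ with $I(f)<\infty$, and let $\|\cdot\|$ be the $L_2[0,1]$-norm. A function $f_j$ of the $j$th covariate is identified with the vector $(f_j(x_i^{(j)}))_{i\le n}$. It is *centered* if this vector sums to zero. We write $(u,v)_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=(u,u)_n$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1. The penalty

Let $\Phi$ be a norm on $\mathbb R^2$ with $\Phi(x,y)=\Phi(|x|,|y|)$ and $\Phi(1,0)=\Phi(0,1)=1$. For $x,y\ge0$, it is nondecreasing in each argument and lies between $\max(x,y)$ and $x+y$. Given $\lambda,w\ge0$, put
$$\tau(f_j)=\Phi\big(\|f_j\|_n,\;wI(f_j)\big),\qquad K=w^{-1/2}.$$
The estimator is $\hat f=\hat f_{\lambda,w}=\bar Y+\sum_j\hat f_j$, where $(\hat f_1,\dots,\hat f_p)$ is any minimizer of

$$\Big\|Y-\bar Y-\sum_{j=1}^pf_j\Big\|_n^2+2\lambda\sum_{j=1}^p\tau(f_j) \tag{2}$$

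over centered $f_j\in W$. As in [10], a minimizer exists among the natural cubic splines. The Euclidean norm gives (1), with $\lambda_1=2\lambda$ and $\lambda_2=w^2$.

The norm enters our results through the function
$$\Gamma(\theta)=\sup_{y\ge0}\{1+\theta y-\Phi(1,y)\},\qquad 0\le\theta\le1.$$
It is convex, continuous and nondecreasing, and $0\le\Gamma(\theta)\le\theta$. The convex function $\Phi(1,\cdot)$ has slopes in $[0,1]$ and is the maximum of its supporting lines. Hence

$$\Phi(x,y)=\max_{0\le\theta\le1}\{(1-\Gamma(\theta))x+\theta y\},\qquad x,y\ge0. \tag{3}$$

For $\Phi(x,y)=x+y$ we have $\Gamma=0$. For the Euclidean norm, $\Gamma(\theta)=1-\sqrt{1-\theta^2}\in[\theta^2/2,\theta^2]$.

**Proposition 1.** *Let $r=Y-\hat f$. For each $j$ we have $(r,\hat f_j)_n=\lambda\tau(\hat f_j)$, and there is a $\theta_j\in[0,1]$ such that*

$$(r,u_j)_n\le\lambda\{(1-\Gamma(\theta_j))\|u_j\|_n+\theta_jwI(u_j)\}\le\lambda\tau(u_j)\qquad\text{for all }u_j\in W. \tag{4}$$

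### 2.2. Oracle results

In this subsection the design is fixed and arbitrary. Define
$$\nu_k(f_j)=\|f_j\|_n+k^{-2}I(f_j),\qquad \xi(k)=C_0\sqrt{(k+L)/n},$$
and
$$\mathcal E=\{|(\varepsilon,f_j)_n|\le\xi(k)\nu_k(f_j)\text{ for all }j,\ k>0\text{ and }f_j\in W\}.$$

**Lemma 1.** *There is a universal $C_0\ge1$ such that $\mathbb P(\mathcal E)\ge1-1/p$.*

Bounds of this type are standard [9, 12, 15]. We include a proof because we use all $k$ simultaneously.

Let $w>0$ and $\lambda\ge4\xi(K)$. Consider an approximation $f^*=c^*+\sum_{j\in S}f_j^*$, where $S\neq\emptyset$, $c^*$ is the empirical mean of $f^0$, and the $f_j^*\in W$ are centered. Choose any $k_j\ge K$ for $j\in S$, and set $k_j=K$ otherwise. Write
$$\xi_j=\xi(k_j),\qquad t_j=\frac{2\xi_j}{\lambda wk_j^2}\le\frac12.$$

**Compatibility condition.** There is a $\phi\in(0,1]$ such that, for centered $g_1,\dots,g_p\in W$,
$$\sum_{j=1}^p\xi_j\nu_{k_j}(g_j)\le\sum_{j\in S}(\lambda+2\xi_j)\|g_j\|_n\quad\Longrightarrow\quad\phi^2\sum_{j\in S}\|g_j\|_n^2\le\Big\|\sum_{j=1}^pg_j\Big\|_n^2.$$

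Section 5.1 verifies this for the uniform design.

**Theorem 1.** *Under the compatibility condition, on $\mathcal E$,*
$$\|\hat f-f^0\|_n^2\le\|f^*-f^0\|_n^2+\bar\varepsilon^2+\sum_{j\in S}\Big\{\frac{(\lambda+2\xi_j)^2}{\phi^2}+2\lambda B_j\Big\},$$
*where*
$$B_j=\tau(f_j^*)-\|f_j^*\|_n+t_jwI(f_j^*)+\Gamma(t_j)\|f_j^*\|_n.$$

Note that $\bar\varepsilon^2\le\lambda^2$ on $\mathcal E$. The last term of $B_j$ grows with the size of the component. Its meaning is clearest for the penalty (1).

**Corollary 1.** *Let $\Phi$ be Euclidean, and take $k_j=\mu_j^{-1/4}$ for $j\in S$, where*
$$\mu_j=\frac{\lambda w^2}{\max\{\lambda,\tau(f_j^*)\}}.$$
*Under the compatibility condition, on $\mathcal E$,*
$$\|\hat f-f^0\|_n^2\le\|f^*-f^0\|_n^2+C\sum_{j\in S}\Big\{\frac1{\phi^2}\Big(\lambda^2+\frac{\mu_j^{-1/4}}n\Big)+\mu_jI^2(f_j^*)\Big\}.$$

The terms involving $\mu_j$ are the usual variance and bias bounds for a cubic smoothing spline with smoothing parameter $\mu_j$.

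### 2.3. The exact rate

For $s\ge2$ and $A\ge1$, let $\mathcal H(s,A)$ consist of the additive functions with at most $s$ nonzero components, each satisfying $\|f_j\|\le A$ and $I(f_j)\le1$. Put
$$\Lambda(\delta)=\max\{(n^2\delta)^{-1/3},\sqrt{L/n}\}$$
and

$$\rho=\min\Big\{\delta\ge\max(n^{-4/5},L/n):\ A\,\Lambda(\delta)\,\Gamma(n^{-2}\delta^{-5/2})\le\delta\Big\}. \tag{5}$$

In asymptotic statements, $p$, $s$ and $A$ may depend on $n$.

**Theorem 2.** *Consider the uniform design, and assume*

$$s^{9/4}\rho\sqrt{nL}\to0. \tag{6}$$

(a) *Take $\lambda=6C_0\Lambda(\rho)$ and $w=\rho/\Lambda(\rho)$. With probability tending to one,*
$$\sup_{f^0\in\mathcal H(s,A)}\|\hat f_{\lambda,w}-f^0\|_n^2\le Cs\rho.$$

(b) *There is a nonrandom sequence $f^0\in\mathcal H(s,A)$ such that, with probability tending to one,*
$$\inf_{\lambda,w\ge0}\|\hat f_{\lambda,w}-f^0\|_n^2\ge cs\rho.$$

The infimum in (b) is taken after the data are drawn. The bound thus covers cross-validation and every other tuning rule. Solving (5) separately for the two terms of $\Lambda$ gives the following.

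**Corollary 2.** *For the sparsity-smoothness penalty (1), Theorem 2 holds with*
$$\rho\asymp A^{3/19}n^{-14/19}+A^{1/6}(\log p)^{1/12}n^{-3/4}+\frac{\log p}n.$$

For fixed $s$ and $A$, condition (6) means $\log p=o(n^{1/3})$. The three terms dominate in turn, with transitions at $\log p\asymp n^{3/19}$ and $\log p\asymp n^{3/11}$. In this range, the penalty (1) can be tuned to the minimax rate if and only if $\log p\gtrsim n^{3/11}$. If $A$ is fixed and $p$ is polynomial in $n$, (6) allows $s\le n^\beta$ for any $\beta<2/19$.

**Remark 1.** The exponent can be read off from Corollary 1. Let $A=1$, let $p$ be polynomial in $n$, and suppose we want error $\delta$ per component. A small rough component has $\mu_j\asymp\lambda w$, which calls for $\lambda w\lesssim\delta$. A component of size one has $\mu_j\asymp\lambda w^2$, which calls for $\lambda w^2\gtrsim(n\delta)^{-4}$. The inactive covariates call for $\lambda^2\gtrsim w^{-1/2}/n$. These requirements are compatible only if $\delta\gtrsim n^{-14/19}$. The work in part (b) is to prove that all three are necessary.

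### 2.4. Comparison with related results

The closest upper bounds are those of [10] and of Suzuki, Tomioka and Sugiyama [14]. The latter obtain minimax rates for a kernel version of (1), again with $\lambda_3>0$. The minimax results without a quadratic term [5, 9, 12, 13, 15] use the sum of the two norms, which is the case $\Gamma=0$. Kato [6] remarks in his simulation section that $\lambda_3=0$ is not theoretically optimal. Haris, Simon and Shojaie [5] call the rate of (1) suboptimal, referring to [10], whose bound loses a power of $\log p$. We know of no earlier lower bound for (1) beyond the minimax bound.

Bellec [1] developed lower bounds for convex estimators, also with data-driven tuning. Proposition 3(i) below adapts his ideas of a noise barrier and a large signal bias. Those two effects alone are compatible with the rate $n^{-4/5}$. The polynomial loss comes from the additional variance of the large components. Polynomial losses for the lasso and its relatives are known under strongly correlated designs [16], whereas our covariates are independent. The leading constant one in Theorem 1 is obtained by the argument of [8].

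## 3. Examples

All examples use the penalty (1), the uniform design and $\log p\asymp\log n$. The compatibility condition follows in each case from Proposition 2.

**Example 1** (The tuning of [10]). Take $\lambda_1\asymp(L/n)^{2/5}$ and $\lambda_2=\lambda_1^2$, as in Theorem 1 of [10], but set $\lambda_3=0$. Let $f^0(x)=e(x^{(1)})$, where
$$e(x)=\sqrt{12}\,(x-1/2).$$
Then, with probability tending to one,
$$\|\hat f-f^0\|_n^2\asymp\delta_0:=n^{-7/10}L^{-3/10},\qquad I(\hat f_1)\gtrsim n^{1/4}L^{-3/4}.$$
So the proviso that $I(\hat f_j)$ stays bounded already fails for a straight line.

Indeed, $\mu_1\asymp\lambda w^2\asymp(L/n)^{6/5}$, and Corollary 1 gives the upper bound. Now apply Proposition 3(ii) with $m=A=1$, $S_2=\emptyset$ and $\delta$ a constant multiple of $\delta_0$. Since $\Gamma(\theta)\ge\theta^2/2$, an error of at most $\delta$ forces $\delta^4\ge cn^{-4}/(\lambda w^2)\asymp\delta_0^4$. This gives the lower bound. Finally, (4) is an equality at $\hat f_1$, so $\theta_1=wI(\hat f_1)/\tau(\hat f_1)$. The same proposition then gives $I(\hat f_1)\gtrsim n^{-2}\delta_0^{-3/2}/(\lambda w^2)$.

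**Example 2** (Components of comparable size). Let $f^0$ be a fixed finite sum of nonconstant components in $W$. Take $\lambda=6C_0n^{-2/5}$ and $w^2=\lambda$, so that $\lambda_2\asymp\lambda_1$. Every active component has $\mu_j\asymp n^{-4/5}$, and Corollary 1 gives error $O_{\mathbb P}(n^{-4/5})$. The loss in Theorem 2 is therefore a failure of uniformity over the Sobolev ball.

**Example 3** (One large and one small component). For $s=2$ and $A=1$, the least favorable function in our proof is $e(x^{(1)})+h(x^{(2)})$. Here $h$ has amplitude of order $n^{-7/19}$ and about $n^{7/38}$ oscillations. The best rate is attained by $\lambda_1\asymp n^{-8/19}$ and $\lambda_2\asymp n^{-12/19}$. If the slope is $A=n^\beta$ with $0\le\beta<3/2$, and $h$ is rescaled accordingly, the best rate becomes $n^{(3\beta-14)/19}$. This can be arbitrarily close to $n^{-1/2}$. The bound of [10] for $\lambda_3>0$ does not depend on the slope at all.

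## 4. Extensions

### 4.1. Other norms

Section 5.2 of [10] mentions the family $\Phi(x,y)=(x^q+y^q)^{1/q}$. For $1<q\le\infty$, with conjugate exponent $q'$, we have
$$\Gamma(\theta)=1-(1-\theta^{q'})^{1/q'}\in[\theta^{q'}/q',\theta^{q'}].$$
Up to constants depending on $q$, (5) then gives

$$\rho\asymp\big(A^6n^{-4-12q'}\big)^{1/(8+15q')}+\big(A^2Ln^{-1-4q'}\big)^{1/(2+5q')}+\frac Ln. \tag{7}$$

**Corollary 3.** *Fix $s\ge2$, $A$ and $\Phi$, and let $\log p\asymp\log n$. Then (6) holds, and:*

(a) *For the $\ell_q$-norm, $1\le q\le\infty$, the exact rate is $n^{-(16q-4)/(23q-8)}$.*

(b) *The exact rate is $n^{-4/5}$ if and only if $y\mapsto\Phi(1,y)$ has a strictly positive right derivative at zero.*

*Proof.* Since $\Gamma(\theta)\le\theta$, the case $q=\infty$ of (7) shows that $\rho=O(n^{-16/23})$ for every norm. This gives (6). Part (a) follows from (7), whose first term dominates, and from $\Gamma=0$ when $q=1$.

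For (b), insert $\delta=bn^{-4/5}$ in (5), with $b\ge1$ fixed. As $\Lambda(\delta)/\delta\to\infty$, the inequality holds for large $n$ exactly when $\Gamma(b^{-5/2})=0$. Finally, $\Gamma(\theta)=0$ means that $\Phi(1,y)\ge1+\theta y$ for all $y\ge0$. By convexity, this says that the right derivative at zero is at least $\theta$. $\square$

The exponent in (a) decreases from $4/5$ at $q=1$, through $14/19$ at $q=2$, to $16/23$ at $q=\infty$.

### 4.2. B-splines

The algorithm of [10] uses cubic splines with about $\sqrt n$ knots at empirical quantiles. This does not change the rate.

**Theorem 3.** *In (2), restrict each $f_j$ to a space of cubic splines on $[0,1]$ whose knots depend only on the design. Suppose that, with probability tending to one, all gaps between knots are at most $H=O(n^{-1/2})$. Then Theorem 2 remains true.*

Quantile knots satisfy this assumption. Each gap contains $O(\sqrt n)$ design points, so the binomial tail bound, a union bound and $L=o(\sqrt n)$ show that all gaps have length $O(n^{-1/2})$.

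## 5. Mathematical theory

From here on, the design is uniform and $d=\sqrt{n/L}$.

### 5.1. On the compatibility condition

For $f\in W$, define the nonrandom quantity
$$N(f)=\min_{k=1,\dots,n}\xi(k)\{\|f\|+k^{-2}I(f)\}.$$
The next lemma is a variant of the comparison of empirical and theoretical norms in Appendix B of [10].

**Lemma 2.** *We have $|f|_\infty\le C\sqrt nN(f)$ for all $f\in W$. There are a universal $c_0>0$ and an event $\mathcal D$, depending only on the design and of probability at least $1-1/p$, on which the following hold for all functions in $W$.*

(a) *For all $j,l$, including $j=l$,*
$$\big|(f_j,g_l)_n-\mathbb E[f_j(x_1^{(j)})g_l(x_1^{(l)})]\big|\le C(n/d)N(f_j)N(g_l).$$

(b) *If $k>0$ and $k+L\le c_0d$, then $\|f_j\|\le2\nu_k(f_j)$ and $N(f_j)\le3\xi(k)\nu_k(f_j)$.*

(c) *If $g_1,\dots,g_p$ are all centered, or all have integral zero, then*
$$\Big|\Big\|\sum_jg_j\Big\|_n^2-\sum_j\|g_j\|_n^2\Big|\le C(n/d)\Big(\sum_jN(g_j)\Big)^2.$$

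**Proposition 2.** *Let $Z^2=\sum_{j\in S}(\lambda+2\xi_j)^2$. If $Z^2\sqrt{nL}\le c$, the compatibility condition holds on $\mathcal D$ with $\phi^2=1/2$.*

*Proof.* For every $j$ we have $k_j+L\le nZ^2\le c_0d$. Let $D^2=\sum_{j\in S}\|g_j\|_n^2$. The premise of the condition and Lemma 2(b) give $\sum_jN(g_j)\le3ZD$. Since $n/d=\sqrt{nL}$, Lemma 2(c) gives $\|\sum_jg_j\|_n^2\ge D^2/2$. $\square$

### 5.2. What a small error forces

**Proposition 3.** *Let $m\ge1$, $A\ge1$ and $\delta$ be sequences, with $m$ an integer, such that*
$$n^{-4/5}+L/n=O(\delta),\qquad m^{9/4}\delta\sqrt{nL}\to0.$$
*For large $n$ there is a nonrandom $h$, with $\|h\|\le1$ and $I(h)=1$, that has the following property. Let*
$$f^0(x)=\sum_{j\in S_1}Ae(x^{(j)})+\sum_{j\in S_2}h(x^{(j)}),$$
*where $S_1,S_2$ are disjoint, $|S_1|=m$ and $|S_2|\in\{0,m\}$. With probability tending to one, every $\lambda,w\ge0$ and every minimizer with $\|\hat f-f^0\|_n^2\le m\delta$ satisfy:*

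(i) $c\,\xi(K)\le\lambda\le C\sqrt\delta$.

(ii) *For some $j\in S_1$,*
$$\|\hat f_j\|_n\ge A/2,\qquad\theta_j\lambda w\ge cn^{-2}\delta^{-3/2},\qquad\lambda A\Gamma(\theta_j)\le C\delta.$$

(iii) *If $S_2\ne\emptyset$, then $\lambda w\le C\delta$ and $\delta\ge cn^{-4/5}$.*

*The constants $c,C$ do not depend on the constant implicit in $O(\delta)$.*

The main difficulty is that $\lambda$ may lie a constant factor below the level required in Theorem 1. Many inactive covariates may then enter the fit and cancel errors in the active ones. The next lemma limits such cancellation without losing a logarithm.

**Lemma 3.** *Assume $L^3\le n$, and fix $S\subset\{1,\dots,p\}$. Let $V\subset\mathbb R^n$ be a subspace of dimension at most $6d$ that contains the constants and depends only on the covariates in $S$. With probability tending to one,*
$$\|U\|_n\le C\Big\{\Big\|U+\sum_{l\notin S}g_l\Big\|_n+\sum_{l\notin S}N(g_l)\Big\}$$
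*for all $g_l\in W$ and all centered $U\in\mathbb R^n$ with*
$$\operatorname{dist}(U,V)\le\|U\|_n/16,\qquad\max_i|U_i|\le\sqrt d\,\|U\|_n.$$

Distances are measured in $\|\cdot\|_n$. Lemmas 2 and 3 are proved in Appendix B.

## 6. Conclusions

The third tuning parameter in the theory of [10] cannot be dropped without a polynomial loss in the worst case. Two penalties that differ by at most a factor $\sqrt2$ have best rates $n^{-4/5}$ and $n^{-14/19}$. When components of very different sizes are expected, one should keep the quadratic term or add the two norms. A fast algorithm for the latter choice is given in [5].

Our lower bound concerns the in-sample error, which is the loss in Theorem 1 of [10]. We have not treated out-of-sample error, sparsity beyond (6), or the adaptively weighted penalty of [10].

## APPENDIX A: PROOFS

Throughout, $\Delta=\hat f-f^0$. The residual $r=\varepsilon-\Delta$ is centered.

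**Proof of Proposition 1.** Replace $\hat f_j$ in (2) by $\hat f_j+tu_j$, with $u_j$ centered, and let $t\downarrow0$. The triangle inequality for $\tau$ gives $(r,u_j)_n\le\lambda\tau(u_j)$. Centering does not increase $\tau$, so this holds for all $u_j\in W$. Replacing $\hat f_j$ by $(1+t)\hat f_j$ gives equality at $\hat f_j$.

The middle expression in (4), minus $(r,u_j)_n$, is convex in $u_j$ and is concave and continuous in $\theta\in[0,1]$. By (3), its maximum over $\theta$ is nonnegative for every $u_j$. The minimax theorem [3] provides one $\theta_j$ that works for all $u_j$. $\square$

**Proof of Lemma 1.** For an integer $k\ge1$, take as knots the points $i/k$, $0\le i\le k$, and the order statistics of the $j$th covariate with ranks $\lceil in/k\rceil$, $1\le i\le k$. Let $V_{j,k}\subset\mathbb R^n$ correspond to the continuous piecewise linear functions with these knots. Then $\dim V_{j,k}\le3k$ and $V_{j,k}\subset V_{j,2k}$.

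An open interval $Q$ between consecutive knots has length at most $1/k$ and contains at most $n/k$ design points. On $Q$, the squared error of linear interpolation is at most $k^{-3}\int_Q(f_j'')^2$. Hence

$$\operatorname{dist}(f_j,V_{j,k})\le k^{-2}I(f_j). \tag{8}$$

Let $P_{j,k}$ be the orthogonal projection on $V_{j,k}$. By Gaussian concentration,
$$\sqrt n\,\|P_{j,k}\varepsilon\|_n\le\sqrt{3k}+\sqrt{2(k+2L)},$$
except with probability $p^{-2}\exp(-k)$. These bounds hold for all $j,k$ with probability at least $1-1/p$. Write
$$f_j=P_{j,k}f_j+\sum_{i\ge0}(P_{j,2^{i+1}k}-P_{j,2^ik})f_j.$$
By (8), the $i$th summand has norm at most $(2^ik)^{-2}I(f_j)$. Summing a geometric series gives $|(\varepsilon,f_j)_n|\le C\sqrt{(k+L)/n}\,\nu_k(f_j)$. For real $k>0$, use $\lceil k\rceil$ and $L\ge1$. $\square$

**Proof of Theorem 1.** Put $f_j^*=0$ for $j\notin S$, $g_j=\hat f_j-f_j^*$ and $g=\sum_jg_j$. By Proposition 1,

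$$(\Delta,g)_n\le\sum_j\{(\varepsilon,g_j)_n+\lambda\tau(f_j^*)-\lambda\tau(\hat f_j)\}. \tag{9}$$

For $j\notin S$, the summand is at most $-\xi_j\nu_{k_j}(g_j)$, because $\tau\ge\nu_K/2$ and $\lambda\ge4\xi(K)$. For $j\in S$, taking $\theta=t_j$ in (3) gives
$$\tau(\hat f_j)\ge(1-\Gamma(t_j))\|f_j^*\|_n-\|g_j\|_n+t_jw\{I(g_j)-I(f_j^*)\}.$$
Since $\lambda t_jw=2\xi_jk_j^{-2}$, the summand is then at most
$$(\lambda+2\xi_j)\|g_j\|_n-\xi_j\nu_{k_j}(g_j)+\lambda B_j.$$
Thus $(\Delta,g)_n\le T+\lambda\sum_{j\in S}B_j$, where
$$T=\sum_{j\in S}(\lambda+2\xi_j)\|g_j\|_n-\sum_j\xi_j\nu_{k_j}(g_j).$$
Either $T\le0$, or the compatibility condition gives $T\le Z\|g\|_n/\phi$, with $Z$ as in Proposition 2. In both cases $2T\le\|g\|_n^2+Z^2/\phi^2$. The theorem follows from the identity
$$2(\Delta,g)_n=\|\Delta\|_n^2+\|g\|_n^2-\|f^*-f^0\|_n^2-\bar\varepsilon^2.\qquad\square$$

**Proof of Corollary 1.** Write $\tau_j=\tau(f_j^*)$ and $I_j=I(f_j^*)$. If $\tau_j=0$, then $B_j=0$. Otherwise use $\tau_j-\|f_j^*\|_n\le w^2I_j^2/\tau_j$, $\Gamma(t_j)\le t_j^2$ and $2t_jwI_j\le t_j^2\tau_j+w^2I_j^2/\tau_j$ to get
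$$B_j\le\tfrac32\,(t_j^2\tau_j+w^2I_j^2/\tau_j).$$
The choice of $k_j$ gives $\lambda t_j^2\tau_j\le4\xi_j^2$. The quantity $\lambda w^2I_j^2/\tau_j$ equals $\mu_jI_j^2$ if $\tau_j\ge\lambda$, and is at most $\lambda^2$ otherwise. Finally, $\xi_j^2\le C(\mu_j^{-1/4}/n+\lambda^2)$. $\square$

**Proof of Theorem 2.** (a) Write $\Lambda=\Lambda(\rho)$. The definitions give
$$\max(K/n,L/n)\le\Lambda^2\le\rho,$$
so $\lambda\ge4\xi(K)$. Apply Theorem 1 with $f^*=f^0$, $|S|=s$ and $k_j=n\rho\ge K$ for $j\in S$. Then
$$\xi_j\le C_0\sqrt{2\rho},\qquad\lambda w=6C_0\rho,\qquad t_j\le n^{-2}\rho^{-5/2}.$$
By (6), Proposition 2 applies for large $n$. The Sobolev embedding gives $\|f_j^*\|_n\le CA$. Hence, by (5),
$$\lambda B_j\le2\lambda w+CA\Lambda\,\Gamma(n^{-2}\rho^{-5/2})\le C\rho.$$
This proves the bound on $\mathcal E\cap\mathcal D$.

(b) Apply Proposition 3 with $|S_1|=|S_2|=m=\lfloor s/2\rfloor$ and $\delta=\eta\rho$, for a small constant $\eta>0$. Suppose that some $(\lambda,w)$ gives error at most $m\delta$.

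By (i), $L/n\le C\lambda^2\le C\delta$ and $w=K^{-2}\ge c(n\lambda^2)^{-2}$. Together with (iii), the last inequality gives $n^{-2}\lambda^{-3}\le C\delta$. Thus $\lambda\ge c\Lambda(\delta)$. By (ii) and (iii),
$$\theta_j\ge cn^{-2}\delta^{-5/2},\qquad A\Lambda(\delta)\Gamma(\theta_j)\le C\delta,\qquad\delta\ge cn^{-4/5}.$$
Since $\Lambda$ is nonincreasing and $\Gamma$ is nondecreasing, $C'\delta$ belongs to the set in (5) for some universal $C'$. So $\rho\le C'\eta\rho$, which is false when $\eta<1/C'$. $\square$

### Proof of Proposition 3

All terms $o(\cdot)$ and $O(\cdot)$ below have nonrandom bounds that are uniform in $\lambda$ and $w$. Unlike $c$ and $C$, they may depend on constants that are fixed later.

*Construction.* By assumption, we can choose integers $k_*$ with

$$nm\delta=o(k_*),\qquad m^{5/4}k_*=o(d). \tag{10}$$

In particular, $L=o(k_*)$ and $\delta^{-1/4}=O(n\delta)=o(k_*)$.

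Fix $\chi\in C_c^\infty(0,1)$ such that $\psi=\chi''$ has $\|\psi\|=1$. Define sets of test functions by $\mathcal T_0=\{e\}$ and
$$\mathcal T_k=\Big\{\sum_{b=0}^{k-1}\sigma_b\psi(kx-b):\ \sigma_b=\pm1\Big\},\qquad k\ge1.$$
Every $u\in\mathcal T_k$ has $\int u=0$, $\|u\|=1$ and $I(u)=k^2I(\psi)$. For $k\le k_*$, this gives $N(u)\le C\xi(k)$.

Let $M$ be a universal constant, to be fixed after Step 3. Choose an integer $k_1$ such that
$$a:=k_1^{-2}/I(\psi)\in[M\sqrt\delta,\,2M\sqrt\delta].$$
Let $v\in\mathcal T_{k_1}$ have all signs positive, and put $h=av$. Let $S=S_1\cup S_2$. Denote the centered components of $f^0$ by $f_j^0$, and their sum by $F$.

*The design.* We work on $\mathcal D$. By Lemma 2(a), uniformly in $k\le k_*$ and in the covariate, the test functions and the normalized bumps $\sqrt k\psi(kx-b)$ have empirical norm $1+o(1)$ and empirical mean $o(1)$. Test functions of different covariates have inner product $o(1)$. In particular, $\|f_j^0\|_n$ equals $A(1+o(1))$ on $S_1$ and $a(1+o(1))$ on $S_2$.

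Suppose that $u_j$, $j\in S$, are all centered or all have integral zero, and that $I(u_j)\le Ck_*^2\|u_j\|_n$. Lemma 2(b), (c) and $mk_*=o(d)$ give

$$\Big\|\sum_{j\in S}\beta_ju_j\Big\|_n^2=(1+o(1))\sum_{j\in S}\beta_j^2\|u_j\|_n^2\qquad\text{uniformly in }\beta. \tag{11}$$

Thus $\|F\|_n\ge1/2$. We also assume the conclusion of Lemma 3 for $V=\sum_{j\in S}V_{j,\lfloor d/m\rfloor}$, which has dimension at most $6d$.

*The errors.* Condition on the design. With probability tending to one, $\mathcal E$ holds, $\|\varepsilon\|_n\le2$, and

$$|(\varepsilon,u)_n|\le\sqrt\delta\,\|u\|_n\qquad\text{for }u=F\text{ and for }u=f_j^0,\ j\in S_1. \tag{12}$$

Let $u_{j,k}$ maximize $(\varepsilon,u)_n$ over $u\in\mathcal T_k$, taken as functions of covariate $j$. For $k\ge1$, the maximum is a sum of $k$ absolute values of Gaussian variables, with total mean $(\sqrt{2/\pi}+o(1))\sqrt{k/n}$. It is $2/\sqrt n$-Lipschitz in $\varepsilon$. Hence

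$$(\varepsilon,u_{j,k})_n\ge\tfrac12\sqrt{k/n}\qquad\text{for }j\in S,\ n\delta\le k\le k_*, \tag{13}$$

except with probability $Cm\exp(-cn\delta)\to0$.

Next, fix $R=\lfloor\sqrt n\rfloor$ disjoint blocks of $\lfloor\sqrt p\rfloor$ covariates. For each $k$, select in every block the $u_{j,k}$ with the largest $(\varepsilon,u_{j,k})_n$. Let $\bar u_k$ be the average of the $R$ selected functions. Each block maximum has mean at least $c\sqrt{k/n}$ by the above, and at least $c\sqrt{L/n}$ by Sudakov's inequality [2]. The average of the maxima is again $2/\sqrt n$-Lipschitz. So

$$(\varepsilon,\bar u_k)_n\ge c\,\xi(k)\qquad\text{for }0\le k\le k_*, \tag{14}$$

except with probability $\sum_k\exp(-c(k+L))\to0$.

The rest of the proof is deterministic. Fix $\lambda$, $w$ and a minimizer with $\|\Delta\|_n^2\le m\delta$. Note that

$$(r,\Delta)_n\le(\varepsilon,\Delta)_n\le2\sqrt{m\delta}. \tag{15}$$

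*Step 1: First bounds on $\lambda$.* By Lemma 2(c) and $(n/d)\xi^2(k)\ge n^{-1/2}$,
$$\|\bar u_k\|_n^2\le4/R+C(n/d)\xi^2(k)\le C(n/d)\xi^2(k).$$
By (10), it follows that $(\Delta,\bar u_k)_n=o(\xi(k))$. Then (14) and (4) give
$$c\,\xi(k)\le(r,\bar u_k)_n\le C\lambda(1+wk^2).$$
Taking $k=\lfloor\min(K,k_*)\rfloor$, we obtain $\lambda\ge c\,\xi(\min(K,k_*))$.

On the other hand, $\sum_j\hat f_j$ is $F$ plus the centered version of $\Delta$. By Proposition 1,
$$\lambda\|F\|_n/2\le\lambda\sum_j\tau(\hat f_j)=(r,F)_n+(r,\Delta)_n.$$
So (12) and (15) give $\lambda\le12\sqrt{m\delta}=o(\sqrt{k_*/n})$. Therefore $K<k_*$ and $\lambda\ge c\,\xi(K)$.

*Step 2: The fitted components are smooth.* Put $\ell_j=f_j^0$ for $j\in S_1$ and $\ell_j=0$ for $j\in S_2$, and let $g_j=\hat f_j-\ell_j$. As $I(\ell_j)=0$, Proposition 1 gives
$$(r,g_j)_n\ge\lambda\tau(\hat f_j)-\lambda(1-\Gamma(\theta_j))\|\ell_j\|_n.$$
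We bound $\tau(\hat f_j)$ from below in two ways, by (3) at $\theta_j$ and by $\|\hat f_j\|_n$. This yields

$$\max\big\{\theta_j\lambda wI(g_j),\ \lambda\Gamma(\theta_j)\|\ell_j\|_n\big\}\le(r,g_j)_n+\lambda\|g_j\|_n. \tag{16}$$

Let $k$ be an integer with $\max(n\delta,L)\le k\le k_*$, and put $t=\sqrt{k/n}$. Suppose that

$$\lambda\le t/16,\qquad|(\Delta,u_{j,k})_n|\le t/8,\qquad|(\Delta,g_j)_n|\le t\|g_j\|_n. \tag{17}$$

We claim that then

$$\theta_j\lambda w\ge ctk^{-2},\qquad I(g_j)\le Ck^2\|g_j\|_n,\qquad\lambda\Gamma(\theta_j)\|\ell_j\|_n\le Ct\|g_j\|_n. \tag{18}$$

By (13), (17) and (4),
$$3t/8\le(r,u_{j,k})_n\le2\lambda+\theta_j\lambda wk^2I(\psi),$$
which gives the first inequality. For $\kappa\ge1$, use $\mathcal E$ at the level $\kappa k$. The right side of (16) is then at most
$$Ct\{\kappa^{1/2}\|g_j\|_n+\kappa^{-3/2}k^{-2}I(g_j)\}.$$
For a large universal $\kappa$, the contribution of $I(g_j)$ is at most half of $\theta_j\lambda wI(g_j)$. This gives the second inequality, and substituting it back gives the third.

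By Step 1 and (10), condition (17) holds with $k=k_*$ for all $j\in S$. So

$$I(g_j)\le Ck_*^2\|g_j\|_n,\qquad j\in S. \tag{19}$$

*Step 3: The active components are accurate.* Let
$$\Delta_j=\hat f_j-f_j^0,\qquad U=\sum_{j\in S}\Delta_j,\qquad D^2=\sum_{j\in S}\|\Delta_j\|_n^2.$$
We show that $D\le C_1\sqrt{m\delta}$, with $C_1\ge1$ independent of $M$. We may assume $D\ge\sqrt{m\delta}$.

By (19) and $k_*^2a\to\infty$, we have $I(\Delta_j)\le Ck_*^2(\|\Delta_j\|_n+a)$. Hence $\sum_{j\in S}\nu_{k_*}(\Delta_j)=O(\sqrt mD)$, and
$$\xi(k_*)\sum_{j\in S}\nu_{k_*}(\Delta_j)=o(\sqrt{d/n}\,D).$$
The event $\mathcal E$ and Lemma 2 now give
$$(\varepsilon,U)_n=o(D),\qquad\|U\|_n=(1+o(1))D,\qquad\max_i|U_i|=o(\sqrt d\,D).$$
As $\|\Delta\|_n\to0$, also $(r,U)_n=o(D)$. By (8) and (10),
$$\operatorname{dist}(U,V)=O(m^{5/2}k_*^2d^{-2}D)=o(D).$$
So $U$ meets the conditions of Lemma 3.

For the inactive components, Lemma 2(b), Step 1, Proposition 1 and (15) give
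$$\sum_{l\notin S}N(\hat f_l)\le C\lambda\sum_{l\notin S}\tau(\hat f_l)=C\{(r,\Delta)_n-(r,U)_n\}\le C\sqrt{m\delta}+o(D).$$
The vector $U+\sum_{l\notin S}\hat f_l$ is the centered version of $\Delta$. Lemma 3 therefore gives $D\le C\sqrt{m\delta}+o(D)$, as required. We now fix $M=14C_1$.

*Step 4: A large component.* Let $k_2=\lceil C_2n\delta\rceil$, with $C_2\ge1$ to be chosen. Relation (11) applies to each of the three families $(g_j)$, $(f_j^0)$ and $(u_{j,k_2})$. For each family $(u_j)$, omitting zero vectors, it implies
$$\sum_{j\in S}(\Delta,u_j)_n^2/\|u_j\|_n^2\le2m\delta.$$
Add these three bounds to $D^2/C_1^2\le m\delta$. It follows that $S_1$ contains an index $j$ with

$$\|\Delta_j\|_n\le3C_1\sqrt\delta,\qquad|(\Delta,u)_n|\le3\sqrt\delta\,\|u\|_n\quad\text{for }u\in\{g_j,f_j^0,u_{j,k_2}\}, \tag{20}$$

and so does $S_2$ if it is nonempty.

Take such a $j\in S_1$. Then $g_j=\Delta_j$ and $\|\hat f_j\|_n\ge A/2$. By (12), (20) and $\|r\|_n\le3$,
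$$\lambda A/2\le(r,\hat f_j)_n=(r,f_j^0)_n+(r,\Delta_j)_n\le CA\sqrt\delta.$$
This completes the proof of (i), and shows that $L\le Cn\delta$. These constants do not depend on $C_2$. We may therefore fix $C_2$ so large that $k_2\ge L$ and (17) holds with $k=k_2$. Now (18) and (20) give (ii).

*Step 5: A small component.* Take $j\in S_2$ satisfying (20). We first show that $I(\hat f_j)\ge c$. We may assume $I(\hat f_j)\le1$, so that $I(\Delta_j)\le2$. By Lemma 2(b),
$$\|\Delta_j\|\le6C_1\sqrt\delta+4k_*^{-2}\le a/2.$$
Since $\int vf_j^0=a$, two integrations by parts give
$$a/2\le\int v\hat f_j\le k_1^{-2}\|\chi\|\,I(\hat f_j)\le CaI(\hat f_j).$$
Hence $I(\hat f_j)\ge c$, and $\|\hat f_j\|_n\le C\sqrt\delta\le C\sqrt\delta\,I(\hat f_j)$.

Here $g_j=\hat f_j$. Using (20), and $\mathcal E$ at the level $\delta^{-1/4}$, we get
$$\lambda wI(\hat f_j)\le(r,\hat f_j)_n\le C\sqrt\delta\,\{\xi(\delta^{-1/4})+\sqrt\delta\}\,I(\hat f_j).$$
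As $L\le Cn\delta$, this and (ii) give
$$cn^{-2}\delta^{-3/2}\le\lambda w\le C(\delta+n^{-1/2}\delta^{3/8}).$$
Comparing the outer terms shows that $\delta\ge cn^{-4/5}$. Then $n^{-1/2}\delta^{3/8}\le C\delta$, and (iii) follows. $\square$

**Proof of Theorem 3.** Proposition 1 and Theorem 1 hold with the same proofs when $u_j$ and $f_j^*$ lie in the spline space. Let $\Pi u$ be the complete cubic spline interpolant of $u$. The identity $I^2(u)=I^2(\Pi u)+I^2(u-\Pi u)$ gives
$$I(\Pi u)\le I(u),\qquad I(u-\Pi u)\le I(u),\qquad|u-\Pi u|_\infty\le H^{3/2}I(u).$$
For $u\in C^4$ and arbitrary knots, $|u-\Pi u|_\infty\le\frac5{384}H^4|u^{(4)}|_\infty$ by [4].

For part (a), let the $f_j^*$ be the centered interpolants of the true components. The approximation error is at most $s^2H^3=o(s\rho)$, and the other bounds are unchanged.

In the proof of Proposition 3, the only functions outside the spline space to which (4) is applied are the $u\in\mathcal T_k$, $1\le k\le k_*$. For these, $|u-\Pi u|_\infty\le C(Hk)^4$, and $Hk_*\to0$. Hence
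$$|(\Delta,u-\Pi u)_n|\le C\sqrt{k_*/n}\,(Hk)^4=o(\xi(k)).$$
The event $\mathcal E$ at the level $k(Hk_*)^{-2}$ gives
$$|(\varepsilon,u-\Pi u)_n|\le C\xi(k)(Hk_*)^3=o(\xi(k)).$$
Applying (4) to $\Pi u$ now yields $(r,u)_n\le2\lambda+\theta_j\lambda wI(u)+o(\xi(k))$. This is all that Steps 1 and 2 require. $\square$

## APPENDIX B: THE UNIFORM DESIGN

### B.1. Proof of Lemma 2

Expand $f=\sum_{\alpha\ge0}b_\alpha\varphi_\alpha$ in the basis $\varphi_0=1$, $\varphi_\alpha(x)=\sqrt2\cos(\pi\alpha x)$. We have $\sum_\alpha\pi^2\alpha^2b_\alpha^2=\|f'\|^2$. For $k\ge1$, the interpolation inequality $\|f'\|\le C\{k\|f\|+k^{-1}I(f)\}$ gives

$$\Big(\sum_\alpha(1+\alpha^2/k^2)b_\alpha^2\Big)^{1/2}\le C\{\|f\|+k^{-2}I(f)\}. \tag{21}$$

Put $\omega_\alpha^2=1+\log(1+\alpha)/L$. For $1\le k\le n$, we have $\omega_\alpha^2\le2+\log(1+\alpha/k)$, so $\sum_\alpha\omega_\alpha^2/(1+\alpha^2/k^2)\le Ck$. By the Cauchy–Schwarz inequality,

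$$\sum_\alpha\omega_\alpha|b_\alpha|\le C\sqrt k\,\{\|f\|+k^{-2}I(f)\}. \tag{22}$$

The left side is therefore at most $C\sqrt nN(f)$, which proves the bound on $|f|_\infty$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/p$,
$$\Big|\frac1n\sum_i\varphi_\alpha(x_i^{(j)})\varphi_\beta(x_i^{(l)})-\mathbb E[\varphi_\alpha(x_1^{(j)})\varphi_\beta(x_1^{(l)})]\Big|\le\frac{C\omega_\alpha\omega_\beta}d$$
for all $j,l,\alpha,\beta$. Call this event $\mathcal D$. Expanding both functions gives (a).

For (b), put $y=\|f_j\|+k^{-2}I(f_j)$. Using $\lceil k\rceil$ in the definition of $N$ gives $N(f_j)\le\sqrt2\,\xi(k)y$. By (a), for small $c_0$,
$$\|f_j\|^2\le\|f_j\|_n^2+C\frac{k+L}d\,y^2\le\|f_j\|_n^2+\tfrac14\{\|f_j\|^2+k^{-4}I^2(f_j)\}.$$
Hence $y\le2\nu_k(f_j)$, which proves (b).

For (c), let $j\ne l$. Under either assumption, subtracting $\int g_j$ from $g_j$ leaves $(g_j,g_l)_n$ unchanged. It does not increase $N(g_j)$, and it makes the expectation in (a) zero. Summing over $j\ne l$ proves (c). $\square$

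### B.2. Proof of Lemma 3

We bound the square from below by a truncated loss, as in the small-ball method [11]. Centering at a median replaces the small-ball condition. Symmetrization, contraction and the bounded differences inequality are used in the forms given in [2].

Condition on the covariates in $S$. Let $\mathcal U$ be the set of vectors $U$, not necessarily centered, with
$$\|U\|_n=1,\qquad\operatorname{dist}(U,V)\le1/16,\qquad\max_i|U_i|\le2\sqrt d.$$
For a small constant $c_1$, let $\mathcal G$ be the set of functions $G=z+\sum_{l\notin S}g_l$ such that $|z|\le1$, $\sum_lN(g_l)\le c_1$, and zero is a median of $G(x_1)$. We first prove that, with probability tending to one,

$$\|U+G\|_n\ge1/4\qquad\text{for all }U\in\mathcal U,\ G\in\mathcal G. \tag{23}$$

*A multiplier bound.* Fix $U\in\mathcal U$, and let $\sigma_i$ be independent random signs. For $l\notin S$ and $1\le k\le n$, put
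$$\zeta_{l,k}=\sup\Big\{\frac1n\sum_i\sigma_iU_ig(x_i^{(l)}):\ \|g\|+k^{-2}I(g)\le1\Big\}.$$
By (21) and the Cauchy–Schwarz inequality, $\mathbb E\zeta_{l,k}\le C\sqrt{k/n}$. Each sum has variance at most $1/n$. By (22), each of its terms is bounded by $C\sqrt{dk}/n$.

We use Talagrand's inequality for independent, not necessarily identically distributed, variables [7]. If $\zeta$ is the supremum of a separable family of sums of independent centered terms, each term bounded by $B$ and each sum of variance at most $v_0$, then
$$\mathbb P\{\zeta>C(\mathbb E\zeta+\sqrt{v_0t}+Bt)\}\le\exp(-t).$$
Take $t=2L+y$, and note that $dL^2\le n$ and $pn\le\exp(2L)$. For $\zeta_*=\max_{l,k}\zeta_{l,k}/\xi(k)$, we obtain $\mathbb P\{\zeta_*>C(1+y)\}\le\exp(-y)$. So $\mathbb E\zeta_*\le C$, and
$$\mathbb E\sup_{G\in\mathcal G}\frac1n\sum_i\sigma_iU_iG(x_i)\le n^{-1/2}+Cc_1.$$

*A fixed vector.* Let $T_i(y)=\min\{(U_i+y)^2,U_i^2\}$. This function takes values in $[0,U_i^2]$ and is $2|U_i|$-Lipschitz. It equals $U_i^2$ when $U_iy\ge0$. The median condition therefore gives $\mathbb ET_i(G(x_i))\ge U_i^2/2$. Put
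$$Q_U=\inf_{G\in\mathcal G}\frac1n\sum_iT_i(G(x_i)).$$
By symmetrization and contraction,
$$\mathbb EQ_U\ge\tfrac12-4(n^{-1/2}+Cc_1)\ge\tfrac38$$
for small $c_1$ and large $n$. Changing observation $i$ changes $Q_U$ by at most $U_i^2/n$, and $\sum_iU_i^4/n^2\le4d/n$. The bounded differences inequality gives
$$\mathbb P(Q_U<1/4)\le\exp(-n/(128d))=\exp(-Ld/128).$$
When $Q_U\ge1/4$, we have $\|U+G\|_n\ge1/2$ for all $G\in\mathcal G$.

*All vectors.* Take a maximal $1/4$-separated subset of $\mathcal U$. Its projections on $V$ are $1/8$-separated and lie in the unit ball, so it has at most $17^{6d}$ elements. Since $L\to\infty$, a union bound and the triangle inequality prove (23).

Finally, let $U\ne0$ and $g_l$ be as in the lemma. Put $G=\sum_{l\notin S}g_l$, and let $z$ be a median of $G$ under the uniform distribution. Since $U$ is centered,
$$t:=\|U+z\|_n=(\|U\|_n^2+z^2)^{1/2}\ge\max(\|U\|_n,|z|),$$
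and $(U+z)/t\in\mathcal U$. If $\sum_lN(g_l)>c_1t$, the assertion is immediate. Otherwise $(G-z)/t\in\mathcal G$, and (23) gives $\|U\|_n\le t\le4\|U+G\|_n$. $\square$

## REFERENCES

[1] Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[3] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

[4] Hall, C. A. and Meyer, W. W. (1976). Optimal error bounds for cubic spline interpolation. *J. Approx. Theory* **16** 105–122.

[5] Haris, A., Simon, N. and Shojaie, A. (2019). Generalized sparse additive models. arXiv:1903.04641.

[6] Kato, K. (2012). Two-step estimation of high dimensional additive models. arXiv:1207.5313.

[7] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

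[8] Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* **39** 2302–2329.

[9] Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* **38** 3660–3695.

[10] Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.* **37** 3779–3821.

[11] Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Art. 21.

[12] Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13** 389–427.

[13] Suzuki, T. and Sugiyama, M. (2013). Fast learning rate of multiple kernel learning: Trade-off between sparsity and smoothness. *Ann. Statist.* **41** 1381–1405.

[14] Suzuki, T., Tomioka, R. and Sugiyama, M. (2011). Fast convergence rate of multiple kernel learning with elastic-net regularization. arXiv:1103.0431.

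[15] Tan, Z. and Zhang, C.-H. (2017). Penalized estimation in additive regression with high-dimensional data. arXiv:1704.07229.

[16] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.
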